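# Limits of Trajectory Clustering in Multi-Modal Learning Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Modal Learning Model Predictive Control (MM-LMPC) sorts stored trajectories into modes and selects a mode-specific controller by a lower confidence bound (LCB) rule. Its logarithmic regret bound assumes an eventually consistent classifier and is measured against the best of the resulting modes. We prove three limits on strengthening this guarantee, each for every horizon $N\ge2$. The first two concern minimum-time motion of a speed-limited point in the plane. First, if the obstacles are surrounded by a free margin, a fixed classifier meets the assumptions for all demonstrations and tie-breaking rules only if it is constant. Second, for one rectangular obstacle we construct infinitely many demonstrations, each of which leads LMPC to the global optimum in one iteration, while any two stored together trap it forever on a worse route. Hence every fixed classifier with finitely many labels, under every meta-controller, has linear worst-case regret against plain LMPC started from one demonstration. Third, on a finite graph, $r$ classification errors can delay the LCB rule by a tower of $r+1$ exponentials. This height is tight when errors occur only on new trajectories.

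## I. INTRODUCTION

Learning Model Predictive Control (LMPC) [1] solves a repeated task by steering each finite-horizon prediction to a previously visited state. The iteration cost never increases, but its limit depends on the initial trajectories, which we call *demonstrations*. A promising route may be ignored because its demonstration is expensive.

Hashimoto and Hashimoto [2] proposed MM-LMPC as a remedy. A classifier assigns each trajectory to a mode, each mode has its own terminal set and cost, and a bandit rule decides which mode to execute. They prove logarithmic regret against the best mode. Among their assumptions is that generated trajectories are eventually classified into the mode that generated them, and they list the relaxation of their assumptions as future work.

This leaves three questions. Can a classifier be designed so that consistency is guaranteed? Can it ensure that the best mode is as good as plain LMPC from one demonstration? Are a few classification errors harmless? We give negative worst-case answers.

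1. For a planar minimum-time task with any obstacle layout that leaves a free margin, only constant fixed classifiers meet the assumptions for all demonstrations and solvers (Theorem 1). With a constant classifier, MM-LMPC is plain LMPC.
2. On such a task with one obstacle, every fixed classifier with finitely many labels merges two demonstrations that are each sufficient for optimality and jointly harmful. No meta-controller or solver recovers, and the cost ratio grows without bound with the obstacle height (Theorem 2 and Corollary 1).
3. On a graph with two modes and $r$ classification errors, the assumptions of [2] hold, yet regret grows linearly for a number of iterations that is a tower of $r+1$ exponentials (Theorem 3).

These results do not contradict the regret bound of [2]. They limit how far its hypothesis, its comparator and its constants can be improved. The demonstrations are feasible, which is all that [2] requires of them, but they are chosen adversarially.

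**Related works on LMPC and mode selection:** The closest work is the extension [3] of [2]. It retains the consistency assumption in its regret bound and adds a soft design in which modes share data subject to penalties. Theorem 2 covers that design for penalties up to a quarter of the optimal cost. For linear systems, [4] proves that LMPC fixed points are optimal under a constraint qualification and exhibits a suboptimal one without it. We know of no earlier lower bound for the classification step. Kleinberg's impossibility theorem [5] is similar in spirit, but concerns axioms for distance-based clustering. Lemma 2 borrows the midpoint replacement of Birkhoff's curve shortening [6].

Lower bounds for improving bandit arms [7] hide the future rewards of an arm. Theorem 2 instead applies even to designers who know the entire problem. Towers of exponentials are known for nested bandits in tree search [8], [9], and large sample counts are known to make confidence-bound rules slow to react [10]. Theorem 3 applies this inertia repeatedly within a single two-armed bandit.

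## II. PROBLEM FORMULATION

Except in Section IV-B and Theorem 3, we consider

$$x_{t+1}=x_t+u_t,\qquad \|u_t\|\le1,\qquad x_t\in\mathcal X=W\setminus O\subset\mathbb R^2, \tag{1}$$

with Euclidean norm, coordinates $x=(z,y)$, start $x_S=(0,0)$ and goal $x_F=(D,0)$. The workspace $W$ is compact and convex, and the obstacle set $O$ is open. The stage cost is $0$ at $x_F$ and $1$ elsewhere. This is the reach-avoid model of [2] with speed as a bounded input. The horizon is $N\ge2$ throughout.

**Assumption 1 (Free Margin).** There is a rectangle $B=[0,D]\times[-Y,Y]$ with $D\ge2N+4$ such that $O$ has distance at least $N+2$ from the complement of $B$, and $W\supseteq B+[-N-2,N+2]^2$.

A *trajectory* $\gamma$ is a feasible state sequence from $x_S$ that ends at its first visit to $x_F$. Its cost $J(\gamma)$ is its number of steps. Let $d(x,x')$ be the least number of feasible steps from $x$ to $x'$. We say that $x$ *sees* $x'$ if $d(x,x')\le N$. This implies $\|x-x'\|\le N$, and the converse holds if the segment between them lies in $\mathcal X$.

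## III. REVIEW OF LMPC AND MM-LMPC

A *memory* is a finite nonempty set of trajectories. To include the soft design of [3], each stored $\gamma$ has a penalty $\psi(\gamma)\ge0$, the smallest being zero. All penalties are zero unless stated otherwise.

The terminal cost $Q(x)$ is the least sum of cost-to-go and penalty over stored visits to $x$, and is infinite at other states. LMPC minimizes $N$ stage costs plus $Q$, applies the first input, and repeats. Let $V(x)$ be the optimal value. An *output* of the memory is any closed-loop trajectory obtainable in this way. A *solver* chooses among minimizers, and is *deterministic* if its choice depends only on the state and the memory.

For (1), the admissible moves are as follows. If $x$ sees $x_F$, the controller follows a shortest path to $x_F$. Otherwise it selects a *target* $p$ minimizing $Q$ among the states it sees, and steps to any $x'$ with $d(x',p)\le N-1$. The target is always the last state seen on some stored trajectory.

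Joining a stored trajectory and following it shows that

$$V(x)\le i+J(\gamma)-k+\psi(\gamma)\quad\text{if } d(x,\gamma_k)\le i\le N. \tag{2}$$

Thus $V$ falls by at least one per step, as in [1], and every output $\xi$ satisfies

$$J(\xi)\le t+V(\xi_t). \tag{3}$$

In particular, an output never repeats a state, so each output is produced by some deterministic solver.

MM-LMPC [2, Algorithm 1] keeps, for each mode $m$, a memory, its least cost $\hat J_m$, and the number $n_m$ of times a trajectory has been filed in it. With $j=\sum_m n_m$ and $\kappa>0$, it executes a mode minimizing

$$\hat J_m-\kappa\sqrt{\log j/n_m}. \tag{4}$$

The classifier then files the output in some mode. The iteration is *misfiled* if this is not the executed mode. A classifier is *fixed* if its label depends only on the trajectory. Assumptions 4–6 of [2] are:

- **(F)** Finitely many modes appear.
- **(C)** Each mode has finitely many misfiled executions.
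- **(S)** The execution costs of each mode $m$ converge to a limit $c_m^*$, with summable excess.

Under these conditions and standard assumptions on the system, [2, Theorem 4] states that the iteration costs $c_i$ satisfy $R_T=\sum_{i=1}^T(c_i-\min_m c_m^*)=O(\log T)$.

We also consider two broader classes of algorithms. A *hard scheme* chooses, before each iteration and by any rule, a nonempty subset of the demonstrations and earlier outputs as its memory. This includes reclustering, overlapping modes and arbitrary meta-controllers. A *soft scheme* uses all these trajectories and chooses their penalties by any rule.

## IV. PROPOSED CONSTRUCTIONS

### A. Incompatible Demonstrations

Each demonstration below guides the controller along an optimal route. It also contains a detour that stays just out of sight of its own closed loop, but not of the closed loops of the others.

Fix integers $s\ge N$ and $H\ge15s$, and put

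$$L=100s,\qquad D=L-\tfrac12,\qquad O=(5s,D-5s)\times(-\tfrac14,H). \tag{5}$$

Let $W$ contain $[-2s,D+2s]\times[-2s,H]$. Every trajectory costs at least $\lceil D\rceil=L$.

Set $\bar\theta=1/(20s)$ and $e(\theta)=(\cos\theta,\sin\theta)$. A demonstration is specified by angles $\theta_0,\dots,\theta_{s-1}\in[-\bar\theta,\bar\theta]$ and a clearance $\varepsilon\in(0,\bar\theta]$. With $\theta_t=0$ for $t\ge s$ and $a_0=x_S$, define

$$a_{t+1}=a_t+e(\theta_t),\qquad p_t=a_t+Ne(\theta_t),\qquad q_t^\pm=a_t\pm(0,N+\varepsilon).$$

Then

$$\|a_t-(t,0)\|\le\tfrac1{20},\qquad \|p_t-(t+N,0)\|\le\tfrac1{10}. \tag{6}$$

The *lower part* goes straight from $x_S$ to $p_0$ in $N$ steps. It continues through $p_1,\dots,p_{3s-1}$, with a midpoint inserted between each $p_t$ and $p_{t+1}$. It then visits $b_k=(k-\frac14,-\frac14)$ for $k=3s+N,\dots,L-1$.

The *return path* starts at $q_s^-$ and consists of the following pieces. Straight pieces are divided into equal steps.

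| Piece | Steps |
|---|---|
| through $q_{s-1}^-,\dots,q_0^-$ | $s$ |
| to $(-2s,-N-\varepsilon)$, to $(-2s,N+\varepsilon)$, to $q_0^+$ | $2s,\ 3s,\ 2s$ |
| through $q_1^+,\dots,q_s^+$ | $s$ |
| vertically to height $H$, then to $(D+2s,H)$ | $H,\ L+2s$ |
| to $(D+2s,0)$, to $(D+\frac18,0)$, to $x_F$ | $H,\ 2s,\ 1$ |

It has $\ell=L+2H+13s+1$ steps.

The demonstration $\gamma(\theta,\varepsilon)$ follows the lower part and steps to $(D+\frac18,0)$. It then traverses the return path backward to $q_s^-$ and forward to $x_F$. All its states lie in $\mathcal X$, and by (6) all its steps have length at most one. Its cost is $3L+4H+29s$. Every visit on its lower part has cost-to-go at least $2\ell$.

We call $\gamma(\theta,\varepsilon)$ and $\gamma(\theta',\varepsilon')$ *incompatible* if $\theta\ne\theta'$ and, at the first index where they differ,

$$|\theta_t-\theta'_t|\ge2\max\{\varepsilon,\varepsilon'\}.$$

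Two pairwise incompatible families will be used.

- $\Gamma_1$ has $\theta_0=2^{-i}\bar\theta$, all other angles zero, and $\varepsilon=2^{-i-2}\bar\theta$, for $i=0,1,\dots$. It is infinite and converges state by state.
- $\Gamma_2$ has $\theta\in\{\pm\bar\theta\}^s$ and $\varepsilon=\bar\theta=5/L$. It has $2^{L/100}$ members.

### B. A Graph with Two Modes

Fix $r\ge0$ and $\kappa>0$. From $x_S$, two disjoint directed paths of $N$ edges lead to hubs $h_0$ and $h_1$. There are *keys* $k_1,\dots,k_{r+2}$, each with an edge to $x_F$.

Hub $h_{i\bmod2}$ has an edge to a node $g_i$ for $1\le i\le r+1$, and to a node $f_i$ for $-1\le i\le r+1$. Internally disjoint paths of $N-1$ edges lead from these nodes to keys, giving the following trajectories, where $C=3r+2N+4$.

| Trajectory | Passes through | Cost |
|---|---|---|
| $A_i$ | $g_i,\ k_i$ | $\kappa(C-3i+5)$ |
| $P_i$ | $g_i,\ k_{i+1}$ | $\kappa(C-3i+4)$ |
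| $F_i$ | $f_i,\ k_{\max\{i+1,1\}}$ | $\kappa(C-3i)$ |

To obtain these costs, give each edge weight $\kappa$ and add the remainder to an edge private to the trajectory. Waiting costs $\kappa$ away from $x_F$ and nothing at $x_F$. Represent nodes by standard basis vectors, with $x_{t+1}=x_t+u_t$ and inputs equal to zero or to an edge vector. The dynamics are continuous, the constraint sets are compact, and the stage cost is positive away from $x_F$, as [2] requires.

The demonstrations are $F_{-1}$ and $F_0$. The classifier labels a trajectory by its hub, except that it gives the other label to each of $P_1,\dots,P_r$ on its first occurrence.

## V. THEORETICAL ANALYSIS

We first show that, for a fixed classifier, eventual consistency means consistency from the start.

**Lemma 1 (No Transient Errors).** Under (F) and (C), MM-LMPC executes every mode infinitely often. If also the classifier is fixed and the solver is deterministic, no iteration is misfiled.

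*Proof.* There are finitely many misfiled iterations, and every other iteration increments the counter of the executed mode. Suppose $m$ is executed finitely often, and let $m'$ be executed infinitely often. The values $\hat J$ are bounded, whereas $\sqrt{\log j}\,(n_m^{-1/2}-n_{m'}^{-1/2})\to\infty$. So (4) eventually excludes $m'$, a contradiction.

Now suppose there is a last misfiled iteration, and that it executes $m$. Neither it nor later executions of other modes change the memory of $m$. The next execution of $m$ therefore has the same output and label, and is misfiled too. ∎

Call a fixed classifier *consistent* if, for every trajectory $\gamma$, all outputs of the memory $\{\gamma\}$ have the label of $\gamma$.

**Lemma 2 (Taut Representatives).** Under Assumption 1, every nonempty label class of a consistent classifier contains a trajectory $\alpha$ such that

(a) $\alpha_t$ does not see $\alpha_k$ when $k>t+N$;

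(b) every state of $\alpha$ is within $1/20$ of $B$.

*Proof.* Let $\tau$ be the least cost in the class, and let $\mathcal A$ be the set of its members of cost $\tau$. Take $\alpha\in\mathcal A$ and a feasible sequence $\alpha'$ that differs from it in at most one interior state. We claim that $\alpha'$ is an output of $\{\alpha\}$, with $V(\alpha'_t)=\tau-t$.

Suppose the closed loop has followed $\alpha'$ until time $t<\tau$. The plan that moves to $\alpha'_{t+1}$ and then follows $\alpha_{t+2},\alpha_{t+3},\dots$, resting at $x_F$, is feasible because $N\ge2$. It costs at most $\tau-t$. If $V(\alpha'_t)<\tau-t$, then (3) and consistency give a member of the class of cost below $\tau$. So the plan is optimal, and the claim follows by induction.

In particular $\alpha'\in\mathcal A$. Taking $\alpha'=\alpha$ and using (2) gives (a) for every member of $\mathcal A$.

For (b), let $E(\alpha)=\sum_t\|\alpha_{t+1}-\alpha_t\|^2$ and $\delta=1/(5\tau^2)$. Choose $\alpha\in\mathcal A$ with $E(\alpha)\le\inf_{\mathcal A}E+2\delta^2$. If $\alpha_t\notin B$, the midpoint $\mu$ of its neighbors lies in $W$ and within distance one of $\alpha_t$, hence in $\mathcal X$. Replacing $\alpha_t$ by $\mu$ stays in $\mathcal A$ and lowers $E$ by $2\|\alpha_t-\mu\|^2$. Thus $\|\alpha_t-\mu\|\le\delta$.

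By convexity, $\beta_t=\operatorname{dist}(\alpha_t,B)$ satisfies $\beta_t\le\frac12(\beta_{t-1}+\beta_{t+1})+\delta$, and this is trivial when $\alpha_t\in B$. The sequence $\beta_t-\delta t(\tau-t)$ is therefore convex and vanishes at both ends. Hence $\beta_t\le\delta\tau^2/4=1/20$. ∎

**Theorem 1 (Only Constant Classifiers Are Always Consistent).** Consider (1) under Assumption 1, and a fixed classifier with any set of labels. MM-LMPC satisfies (F) and (C) for every single demonstration and every deterministic solver if and only if the classifier is constant.

*Proof.* A constant classifier satisfies both conditions. Conversely, Lemma 1 shows that the classifier is consistent. We construct demonstrations with two outputs each, which must then share a label. The discs of radius $N+1$ about $x_S$ and $x_F$ lie in $\mathcal X$.

*Step 1: a route around $B$.* Let $\omega$ be a feasible state sequence along the polygon with vertices

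$$\omega_0=(-N-\tfrac1{10},0),\quad(-N-2,0),\quad(-N-2,Y+N+2),$$
$$(D+N+2,Y+N+2),\quad(D+N+2,0),\quad(D+\tfrac1{10},0).$$

A state $x=(z,y)$ that is within $1/20$ of $B$ and does not see $x_F$ sees no state of $\omega$. This is clear for all but the last piece. On that piece, for $\sigma\ge1/10$,

$$\|x-(D+\sigma,0)\|^2=\|x-x_F\|^2+\sigma\bigl(\sigma-2(z-D)\bigr)>N^2.$$

Let $w^\pm=(-\frac15,\pm\frac25)$. Both points are within distance one of $(-\frac{11}{10},0)$, so they see $\omega_0$. Fix a closed loop from $w^\pm$ that uses only the stored sequence $(\omega,x_F)$, and prepend $x_S$ to obtain a trajectory $\zeta^\pm$.

If a demonstration ends with $(\omega,x_F)$, a closed loop that sees this suffix takes all further targets from it. Hence $\zeta^\pm$ is an output whenever $w^\pm$ is an admissible first move.

*Step 2: $\zeta^+$ and $\zeta^-$ share a label.* For $N-1<\|p\|\le N<\|q\|\le N+1$, let $\pi(p,q)$ go straight from $x_S$ to $p$, take a unit step radially outward, and proceed to $q$ within the annulus $N<\|x\|\le N+1$. The last state on it seen from $x_S$ is $p$.

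Take $p=(-N+\frac9{10},0)$ and the demonstration formed by $\pi(p,\omega_0)$, $\omega$ and $x_F$. Its first target is $p$, and $\|p-w^\pm\|\le N-1$. So both $\zeta^+$ and $\zeta^-$ are outputs.

*Step 3: every class contains them.* Take $\alpha$ from Lemma 2, with cost $\tau\ge D$. By (a), $N<\|\alpha_{N+1}\|\le N+1$, so $\alpha_1\ne0$. Choose $w\in\{w^+,w^-\}$ in the same closed upper or lower half-plane as $\alpha_1$. The angle between $\alpha_1$ and $w$ is less than $120^\circ$. If $\nu$ is their unit bisector, then for $v\in\{\alpha_1,w\}$,

$$\|(N-1)\nu-v\|^2<(N-1)^2-(N-1)\|v\|+\|v\|^2\le(N-1)^2.$$

For small $\eta>0$, the point $p=(N-1+\eta)\nu$ is therefore within $N-1$ of both $\alpha_1$ and $w$.

By (a), the states $\alpha_t$ with $t<\tau-N$ are farther than $N$ from $x_F$. Choose $x'\ne x_F$ on the segment $[\alpha_{\tau-1},x_F]$, within $1/2$ of $x_F$ and seen by none of these states. Form the demonstration

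$$\pi(p,\alpha_{N+1}),\ \ \alpha_{N+2},\dots,\alpha_{\tau-1},\ \ x',\ \ \omega\text{ reversed},\ \ \omega,\ \ x_F.$$

Its first target is $p$, so $w$ and $\alpha_1$ are both admissible. The move to $w$ yields $\zeta^+$ or $\zeta^-$.

For $1\le t<\tau-N$, properties (a), (b) and Step 1 show that the target at $\alpha_t$ is $\alpha_{t+N}$, so $\alpha_{t+1}$ is admissible. The last $N$ steps of $\alpha$ form a shortest path, because $\alpha_{\tau-N-1}$ does not see $x_F$. Thus $\alpha$ is also an output, and it has the label of $\zeta^\pm$. ∎

Theorem 1 uses the freedom to break ties and does not bound the resulting cost. We next prove a cost bound that holds for every solver, on the task (5). Define

$$Z=\{(z,y):|z-D/2|\le1,\ y<0\},\qquad M=\ell+52s<2\ell.$$

Call a trajectory *confined* if it has no state in $Z$ and costs at most $M$.

**Lemma 3 (Confinement).** A confined trajectory costs at least $L+H$, and all its states are farther than $N$ from $Z$.

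*Proof.* Join consecutive states by segments. Each point of this polygon is within $1/2$ of a state. The polygon therefore avoids $[6s,D-6s]\times[1,H-1]$ and meets the line $z=D/2$ only above height $H-1$.

Consider an arc from a point $(z,y)$ with $z<D/2$ and $y\le0$ to its first meeting with that line. It crosses the heights $1$ and $H-1$ to the left of $6s$. Its length is at least

$$\max\{z-6s,0\}+\Lambda,\qquad \Lambda=H-2+D/2-6s.$$

The mirror statement holds on the right. The arcs from $x_S$ and, backward, from $x_F$ show that the cost is at least $2\Lambda=L+2H-12s-\frac92\ge L+H$.

Suppose a state $(z,y)$ is within $N$ of $Z$. It lies outside $O$, so $y<0$. By reflection and time reversal we may assume $D/2-s-1\le z<D/2$. Consider the arcs from $x_S$ to this state, from it to the next meeting with the line, and from the last meeting to $x_F$. They do not overlap, and their total length is at least

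$$z+(z-6s+\Lambda)+\Lambda\ge2L+2H-20s-7=M+15s-8>M.$$

This is a contradiction. ∎

**Lemma 4 (Forced Start).** For $t<3s$, the last state of $\gamma(\theta,\varepsilon)$ seen from $a_t$ is $p_t$. The only admissible move toward this target is to $a_{t+1}$.

*Proof.* The segment from $a_t$ to $p_t$ lies in $\mathcal X$ and has length exactly $N$. So $p_t$ is seen, and the move is unique. By (6), later states of the lower part have $z\ge t+N+\frac25$, while $a_t$ has $z\le t$.

For the return path, put $v=a_i-a_t$ and $k=|i-t|$. Then $\|v\|\ge0.9k$ and $|v_y|\le k\bar\theta$, so

$$\|q_i^\pm-a_t\|^2\ge(N+\varepsilon)^2+0.81k^2-2(N+\varepsilon)\bar\theta k\ge(N+\varepsilon)^2.$$

The straight pieces attached to $q_0^\pm$ and $q_s^+$ lead away from $a_t$. All remaining pieces are at distance at least $2s>N$. ∎

**Theorem 2 (Optimal Alone, Trapped Together).** On the task (5), let the initial data be finitely many, and at least two, pairwise incompatible demonstrations. For every solver:

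(i) LMPC started from any one of them has the globally optimal cost $L$ in every iteration.

(ii) Every iteration costs at least $L+H$ under any hard scheme that never uses a single demonstration as its entire memory.

(iii) Every iteration costs at least $L+H$ under any soft scheme with penalties at most $L/4$.

*Proof.* (i) By Lemma 4, the first closed loop has $x_t=a_t$ for $t\le3s$. Put $b_L=x_F$. We show that, from $t=3s$ until $x_F$ is first seen, $x_t$ sees some $b_k$ with $k\ge t+N$. This holds at $t=3s$, because $b_{3s+N}$ is one step from $p_{3s-1}$.

The property implies $d(x_t,x_F)\le L-t$. If $x_t$ sees $x_F$, the goal is thus reached by time $L$. Otherwise $t<L-N$, and $x_t=(z,y)$ satisfies $z\ge t-\frac12$ and $\|x_t\|\le t$. Hence

$$3s-\tfrac12\le z<D,\qquad |y|\le\sqrt L\le10s.$$

The parts of the return path with $z\le s$, with $y=H$ or with $z=D+2s$ are farther than $N$ from $x_t$. The remaining part is at least as far as $x_F$, and $\|x_t-x_F\|>N$ because the disc of radius $N$ about $x_F$ lies in $\mathcal X$.

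The target is therefore some $b_k$ with $t+N\le k<L$, and $x_{t+1}$ sees $b_{k+1}$. So the first output costs $L$. By (2) and (3), all later outputs do too.

For (ii) and (iii) we use two claims.

*Claim A.* Suppose the memory consists of at least two of the demonstrations, with penalties at most $\rho$. Then $t+V(x_t)\le\ell+2s+\rho$ for some $t\le s$.

Let $i<s$ be the first index at which their angles do not all agree. By Lemma 4, the closed loop follows their common states $a_0,\dots,a_i$. It then moves to the state $a_{i+1}$ of one of them, say $\gamma(\theta,\varepsilon)$. Another one, $\gamma(\theta',\varepsilon')$, has $\theta'_i\ne\theta_i$.

Put $v=e(\theta'_i)-e(\theta_i)$. Both angles are at most $1/40$ in absolute value, so

$$|v_y|-|v_z|\ge\tfrac12|\theta'_i-\theta_i|\ge\varepsilon'.$$

The second return path contains both points $a_{i+1}+v\pm(0,N+\varepsilon')$. One of them is within $|v_z|+N+\varepsilon'-|v_y|\le N$ of $a_{i+1}$, along a segment in $\mathcal X$. Thus $V(a_{i+1})\le N+\ell+\rho$, which proves the claim.

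*Claim B.* Suppose the memory contains only demonstrations and confined trajectories, and $t+V(x_t)\le M$ for some $t\le s$. Then the output is confined.

Its cost is at most $M$ by (3). Before time $t$ it is too close to $x_S$ to enter $Z$. From time $t$ on, each of its states sees a stored state with $Q\le M$. Since $M<2\ell$, that stored state lies on a return path or on a confined trajectory. In both cases it is farther than $N$ from $Z$, by construction or by Lemma 3. So the output avoids $Z$.

(ii) Assume that all earlier outputs are confined. If the memory contains one, then $V(x_S)\le M$ by (2). Otherwise it consists of at least two demonstrations, and Claim A applies with $\rho=0$. In either case Claim B shows that the next output is confined.

(iii) By Claims A and B with $\rho=25s$, the first output is confined and costs at most $\ell+27s$. It remains in the memory, so $V(x_S)\le\ell+52s=M$ in every later iteration. By induction and Claim B, all outputs are confined.

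Lemma 3 completes the proof of (ii) and (iii). ∎

**Corollary 1 (Linear Regret).** On the task (5), consider any of the following designs:

1. MM-LMPC with a fixed classifier that has finitely many labels.
2. MM-LMPC with a data-dependent clustering that, for some $\delta>0$, never separates two demonstrations of equal length whose corresponding states are within $\delta$.
3. The soft design of [3], with arbitrary memberships and penalties at most $L/4$.

Then there are two demonstrations such that, for every meta-controller, solver and $T$, the cost of $T$ iterations exceeds that of plain LMPC from either demonstration by at least $HT$. In case 1, if there are fewer than $2^{L/100}$ labels, both can have clearance $5/L$.

*Proof.* In case 1, two members of $\Gamma_1$ share a label, and so do two members of $\Gamma_2$ under the stated bound. In case 2, take two sufficiently late members of $\Gamma_1$. In case 3, take any two. Apply Theorem 2. ∎

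The classifier in case 1 may be tailored to the model, the obstacle and the horizon. The restriction in Theorem 2(ii) cannot be dropped, by part (i).

More generally, one can give each demonstration its own mode and file every output in the mode that produced it. Then (F) and (C) hold by construction, and (S) holds for (1) because the costs are nonincreasing integers. The bound of [2] then gives logarithmic regret against the best of these separate LMPC runs. Such independent runs are set aside in [3] as costly. Corollary 1 shows that merging them through a fixed finite classifier forfeits their guarantee.

It remains to consider classifiers that change over time, for which (C) does permit transient errors. Write $\Phi^{\circ k}$ for the $k$-fold composition of $\Phi$.

**Theorem 3 (One Exponential per Error).**

(i) The instance of Section IV-B has $O(N(r+1))$ states, two modes and exactly $r$ misfiled iterations. MM-LMPC satisfies (F), (C) and (S) on it, but

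$$R_T\ge3\kappa\min\{T,\ \exp^{\circ(r+1)}(1)\}\quad\text{for all }T.$$

With the same classifier, switching modes whenever the current mode outputs a trajectory it already stores reaches the optimum within $4r+4$ iterations.

(ii) Consider any run of MM-LMPC with a deterministic solver, $j_0$ demonstrations, at most $K$ modes and at most $G$ distinct trajectories, whose costs differ by at most $\Delta$. Suppose at most $r$ iterations are misfiled, each at the first occurrence of its output. Then the memories are final after $\Phi^{\circ(r+1)}(j_0)$ iterations, where

$$\Phi(x)=\exp\bigl(4\Delta^2(x+G)/\kappa^2\bigr)+(4K+1)(x+G).$$

*Proof.* (i) Waiting is never optimal, since a wait can be deleted and the plan extended along a stored trajectory. LMPC therefore makes three decisions. At $x_S$ it chooses the hub of its cheapest stored trajectory. At the hub it starts along the cheapest trajectory through that hub whose key is stored. At the next node $x_F$ is within the horizon, and it takes the cheapest continuation.

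Say that the run is at *stage $i$*, for $1\le i\le r+1$, if:

- mode $m=i\bmod2$ has cheapest trajectory $F_{i-2}$;
- the other mode $m'$ has cheapest trajectory $F_{i-1}$;
- both store exactly the keys $k_1,\dots,k_i$.

The run starts at stage 1. At stage $i$, mode $m'$ repeats $F_{i-1}$. Mode $m$ starts along $A_i$, which is cheaper than $F_{i-2}$, and outputs $P_i$. As in Lemma 1, $m$ is eventually selected. Let $n,n'$ be the counters of $m,m'$ at that moment, and let $j_i=n+n'$. By (4),

$$\sqrt{\log j_i}\,\bigl(n^{-1/2}-(n')^{-1/2}\bigr)\ge3. \tag{7}$$

In particular, $n'>j_i/2$ and $\log j_i\ge9n$.

Suppose $i\le r$. Then $P_i$ is misfiled. This gives $m'$ the key $k_{i+1}$ and increments its counter, but changes neither least cost. The left side of (7) increases, so $m$ is selected again.

This time $P_i$ is filed in $m$, and the gap between the least costs drops from $3\kappa$ to $\kappa$. Integrating $(x+1)^{-3/2}\ge(2x)^{-3/2}$ over $[n,n']$ gives

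$$(n+1)^{-1/2}-(n'+1)^{-1/2}\ge2^{-3/2}\bigl(n^{-1/2}-(n')^{-1/2}\bigr).$$

Since $3\cdot2^{-3/2}>1$, mode $m$ is selected a third time. It now outputs $F_i$, and the run is at stage $i+1$.

The mode that must be selected at the new stage is $m'$, whose counter exceeds $j_i/2$. So (7) gives $j_1\ge e^9$ and $j_{i+1}\ge\exp(j_i)$.

At stage $r+1$ the output $P_{r+1}$ is filed correctly. By Lemma 1 its mode is executed again, and it then outputs the optimum $F_{r+1}$ forever. Both cost sequences are eventually constant, so (S) holds. Each of the first $j_{r+1}-2\ge\exp^{\circ(r+1)}(1)$ iterations costs at least $J(F_r)=J(F_{r+1})+3\kappa$. This proves the regret bound.

The switching rule wastes at most one initial iteration. It then outputs $P_i,P_i,F_i,F_i$ for each $i\le r$, followed by $P_{r+1},F_{r+1}$.

(ii) Call a mode *live* if its next output is not in its memory. If no mode is live, no new trajectory occurs, so nothing is misfiled and the memories are final.

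Consider a period without misfiling that starts at total count $x$. During it, a mode that is not live stays so. A live mode has gained a new trajectory at each of its executions in the period, so its counter is at most $x+G$.

Once $j>\exp(4\Delta^2(x+G)/\kappa^2)$, a live mode has an exploration bonus of at least $b=\kappa\sqrt{\log j/(x+G)}>2\Delta$. The selected mode then has a bonus of at least $b-\Delta>b/2$, so its counter is below $4(x+G)$. This can happen fewer than $4K(x+G)$ times in the period.

By total count $\Phi(x)$, therefore, either a misfiling has occurred or no mode is live. There are at most $r+1$ periods. ∎

## VI. WORKED EXAMPLE

The following numbers come from the proofs and involve no simulation.

Take $N=s=10$ and $H=150$ in (5). The family $\Gamma_2$ consists of $1024$ demonstrations of cost $3890$ and clearance $0.005$. Each is homotopic to the route below the obstacle, since its detour is retraced. Classification by homotopy thus puts them all in one mode. Any one of them yields cost $1000$ from the first iteration on, while any two yield at least $1150$ forever. With $H=10^4$, the latter bound becomes $11000$.

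In the graph with $r=1$, we have $j_2\ge\exp(e^9)>10^{3500}$. With a single misfiled trajectory, the LCB rule needs more than $10^{3500}$ iterations to reach the optimum. The switching rule needs at most eight.

## VII. CONCLUSION

For planar minimum-time tasks with a free margin, no nonconstant fixed classifier satisfies the assumptions of MM-LMPC for all demonstrations and solvers. On a task with one obstacle, no fixed classifier with finitely many labels guarantees the performance that each demonstration achieves alone, whatever the meta-controller. On finite graphs with transient classification errors, the additive constant in the logarithmic regret bound can be a tower of exponentials in the problem size.

Our planar constructions use first-order dynamics and demonstrations that approach the goal and then leave it. We have not extended them to bounded acceleration. It also remains open which restrictions on the demonstrations make geometric clustering safe.
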